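# How Far Can Co-regularization Go in Semi-supervised Domain Adaptation?

Claude

*Autonomous unpublished manuscript*

## Abstract

EA++ adapts to a target domain by training two hypotheses that agree on unlabeled target data. We determine how much this approach can gain from further feature augmentation. Consider any scheme that trains $k$ hypotheses by regularized least squares on $p$ augmented copies of each labeled example and $q$ copies of each unlabeled one. We assume bounded inputs of arbitrary dimension, binary labels whose conditional mean is the same bounded linear function in both domains, at least as many source as target labels, and unlimited unlabeled target data. All coefficients may be tuned to the two distributions, though not to the realized sample. With $N$ labels, the worst-case ratio between the risk of the best such scheme and the minimax risk of the same pair of domains is, up to factors polynomial in $\kappa$,

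$$N^{1/\kappa},\qquad \kappa=\min\{2k+1,\ 4p+1,\ 2q+3\}.$$

Thus EasyAdapt loses a factor of order $N^{1/3}$. EA++ loses at least order $N^{1/5}$, and exactly that order when all labels come from the source. No scheme that uses each labeled example once has a better exponent, and no scheme of fixed size avoids a polynomial loss.

## 1 Introduction

EasyAdapt (EA) [1] reduces domain adaptation to supervised learning by replicating features. Daumé, Kumar and Saha [2] added a feature map for unlabeled target examples, which makes the source and target hypotheses agree on them. They showed that the resulting method, EA++, has smaller Rademacher complexity than EA. At their default parameters this reduction is at most a constant factor (Section 2.2). Their analysis leaves open how close a well-tuned EA++ comes to the best possible learner, and whether more feature maps would bring it closer. We answer both questions for the square loss, in the model of Section 2.1.

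The regularizer behind EA goes back to multi-task learning [3], and the agreement term to multi-view co-regularization [4, 5]. More recent work compares adaptation methods with the minimax risk. Tuned ridge regression is rate optimal, up to logarithms, over several *classes* of covariate shifts [6, 7]. For a *given pair* of domains, Lei, Hu and Lee [8] compute the best linear estimator by a convex program. They also give an example in which tuned ridge regression loses a factor of about $d^{1/4}$ in dimension $d$. The minimax risk of a given pair is characterized up to constants in [9, 10], and we use it as our benchmark. Repeated self-distillation also chains several least squares fits [11]. With enough rounds, and under suitable conditions, it matches the best spectral shrinkage within one domain [12, 13]. Student–teacher methods under covariate shift are compared in [14].

To our knowledge, none of this work determines the worst-case loss of EA or EA++ against the minimax risk, or limits what larger augmentations can do. We find the exact exponent for every size of augmentation (Theorem 4.8). It comes from two different lower bounds. One uses polynomial interpolation and limits the value of hypotheses and unlabeled copies. The other uses non-commuting source and target covariances and limits the value of labeled copies. A chain of co-regularized hypotheses matches the larger of the two.

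## 2 Background

### 2.1 Problem Setup and Notations

Let $\mathcal D_s$ and $\mathcal D_t$ be the source and target input distributions, both on the unit ball of $\mathbb R^d$. Labels lie in $\{-1,+1\}$. In both domains $\mathbb E[y\mid x]=\theta\cdot x$, for an unknown $\theta$ with $\|\theta\|\le1$.

We observe independent i.i.d. labeled samples $L_s$ and $L_t$ of sizes $l_s\ge l_t\ge0$, and put $N=l_s+l_t\geq1$. Unlabeled target data are unlimited, so the learner knows $T=\mathbb E_{\mathcal D_t}[xx^\top]$. We assume $T\ne0$.

The matrix $X$ has the $N$ labeled inputs as rows, and $y$ also denotes the vector of their labels. We write $S=X^\top X$ and $\bar S=\mathbb ES$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm.

The risk of an estimator $\hat h$ is its expected excess square loss on the target:

$$R(\hat h,\theta)=\mathbb E\,(\hat h-\theta)^\top T(\hat h-\theta),\qquad R^*=\inf_{\hat h}\sup_{\|\theta\|\le1}R(\hat h,\theta).$$

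The infimum is over all estimators, including those that know $\mathcal D_s$ and $\mathcal D_t$.

### 2.2 EA and EA++

With square loss and unlimited unlabeled data, the EA++ objective [2, Eq. 4.2] is

$$\begin{aligned}&\alpha_s\sum_{L_s}(h_s\cdot x-y)^2+\alpha_t\sum_{L_t}(h_t\cdot x-y)^2+\lambda_1\|h_s\|^2+\lambda_2\|h_t\|^2\\&\qquad+\lambda\|h_s-h_t\|^2+\lambda_u\,\mathbb E_{\mathcal D_t}(h_s\cdot x-h_t\cdot x)^2.\end{aligned}\tag{2.1}$$

The output is $h_t$, and EA is the case $\lambda_u=0$. We allow any nonnegative weights with $\lambda_1,\lambda_2>0$.

The hypothesis classes of [2] consist of the pairs whose total penalty is at most 1. At the default values $\lambda_1=\lambda_2=\lambda=1/6$, the target class of EA is the ball of radius 2. Taking $h_s=h_t$ shows that the target class of EA++ contains the ball of radius $\sqrt3$. Their Rademacher complexities therefore differ by a factor of at most $2/\sqrt3$.

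## 3 Co-regularization with More Copies

### 3.1 Motivation

Every data term in (2.1) evaluates a linear combination of the hypotheses on one input. This is why EA++ can be run as a preprocessing step. The property survives if we add hypotheses, or pass each example through several feature maps. The following definition allows both.

### 3.2 $(k,p,q)$-schemes

Let $k,p\ge1$ and $q\ge0$. A **$(k,p,q)$-scheme** consists of:

- a positive definite $k\times k$ matrix $G$;
- vectors $a_{s,\nu},a_{t,\nu}\in\mathbb R^k$ and scalars $b_{s,\nu},b_{t,\nu}$, for $1\le\nu\le p$;
- vectors $c_1,\dots,c_q\in\mathbb R^k$ and a readout vector $e\in\mathbb R^k$.

The scheme outputs $\hat h=H^\top e$, where $H\in\mathbb R^{k\times d}$ minimizes

$$\operatorname{tr}(H^\top GH)+\sum_{o\in\{s,t\}}\sum_{(x,y)\in L_o}\sum_{\nu=1}^p(a_{o,\nu}^\top Hx-b_{o,\nu}y)^2+\sum_{\nu=1}^q\mathbb E_{\mathcal D_t}(c_\nu^\top Hx)^2.\tag{3.1}$$

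The rows of $H$ are the $k$ hypotheses. A change of basis in $\mathbb R^k$ makes $G=I$. Then (3.1) is ridge regression on the augmented examples $(a_{o,\nu}\otimes x,\ b_{o,\nu}y)$ and $(c_\nu\otimes x,\ 0)$.

EA is a $(2,1,0)$-scheme and EA++ is a $(2,1,1)$-scheme. The implementation in [2] gives each unlabeled example both labels $\pm1$. Under square loss this is the same scheme, since $(v-1)^2+(v+1)^2=2v^2+2$.

We study the ratio

$$\rho(k,p,q)=\sup_{d,\mathcal D_s,\mathcal D_t}\ \inf_{(k,p,q)\text{-schemes}}\ \frac{\sup_\theta R(\hat h,\theta)}{R^*}\ \ge\ 1 .$$

The scheme is chosen after the distributions and before the sample.

### 3.3 Implementation as a Chain

The following chain attains the optimal exponent. Let $\kappa=\min\{2k+1,4p+1,2q+3\}$, which is odd and at least 3. Set

$$m=\frac{\kappa-3}2,\qquad m'=\min\{m,p-1\},\qquad V=2N^{1/\kappa},\qquad\tau=4V.$$

Let $g_j=V^{2j+1}$ for $0\le j\le m'$, and $g_j=\infty$ for $j>m'$. Let $r$ be the scalar in (4.1) below. It is the only parameter that depends on the distributions. For $1\le j\le m$ define

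$$\mathcal Q_0=\|y-Xh_0\|^2+g_0\|h_0\|^2,\qquad \mathcal Q_j=\|h_j\|^2+(h_j-h_{j-1})^\top K_j(h_j-h_{j-1}),$$

where $K_j=T/(r\tau)+S/g_j$. The **chain** minimizes $\mathcal Q_j$ over $h_j$ for $j=0,\dots,m$ in turn, and outputs $h_m$. Equivalently,

$$h_0=(S+g_0I)^{-1}X^\top y,\qquad h_j=K_j(h_{j-1}-h_j).\tag{3.2}$$

Consecutive hypotheses are asked to agree on the target. In the first $m'$ links they must also agree on the labeled inputs. Each link is a distillation step in the spirit of [11], and a link with $g_j=\infty$ is the target-covariance shrinkage considered in [8].

The chain is a limit of schemes. The joint objective $\sum_j\varepsilon^j\mathcal Q_j$ uses $m+1\le k$ hypotheses, $m'+1\le p$ labeled copies and $m\le q$ unlabeled copies. Dividing its $j$-th normal equation by $\varepsilon^j$ gives an $O(\varepsilon)$ perturbation of the block triangular system behind (3.2). That system and its inverse are bounded uniformly over samples. As $\varepsilon\to0$, the output therefore converges uniformly to $h_m$, and the worst-case risk converges too.

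## 4 Risk Bounds

We first express $R^*$ as a matrix problem (Lemma 4.1). Second, we describe instances on which every scheme can be solved explicitly (Lemma 4.2). Third, we prove the two lower bounds (Theorems 4.3 and 4.4). Fourth, we bound the risk of the chain (Theorem 4.7). Finally, we combine these results in Theorem 4.8.

### 4.1 Relate the minimax risk to a matrix problem

Let $Z=T^{1/2}$ and

$$r=\min_A\ \|Z-A\bar S\|^2+\operatorname{tr}(A\bar SA^\top).\tag{4.1}$$

Since $Z\neq0$, we have $r>0$. The next lemma is the characterization of [9, 10]. We repeat the argument of [10] to cover binary labels.

**Lemma 4.1.** $r/(4\pi^2)\le R^*\le r$.

*Proof.* The vector $AX^\top y$ has mean $A\bar S\theta$ and total variance at most $\operatorname{tr}(A\bar SA^\top)$. Choose $\hat h$ so that $Z\hat h$ is its projection onto the range of $Z$. This gives $R^*\le r$.

For the other direction, the minimax theorem gives $r=\max f(\Omega)$ over $\Omega\succeq0$ of trace 1, where

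$$f(\Omega)=\inf_A\ \operatorname{tr}\big((Z-A\bar S)\Omega(Z-A\bar S)^\top\big)+\operatorname{tr}(A\bar SA^\top).$$

Since $f$ is concave and nonnegative, its supremum over $\Omega\succ0$ is the same. For such $\Omega$, taking $A=Z(\Omega^{-1}+\bar S)^{-1}$ shows that $f(\Omega)\le\operatorname{tr}T(\Omega^{-1}+\bar S)^{-1}$.

Let $w_i$ be the eigenvalues of $\Omega$. In its eigenbasis, draw the $\theta_i$ independently with density proportional to $\cos^2(\pi\theta_i/\sqrt{w_i})$ on $|\theta_i|\le\sqrt{w_i}/2$. This prior has Fisher information $4\pi^2\Omega^{-1}$. It is supported on $\|\theta\|\le1/2$, where the information of the sample is

$$\sum_i\mathbb E\frac{x_ix_i^\top}{1-(\theta\cdot x_i)^2}\preceq\tfrac43\bar S.$$

The van Trees inequality [15] states that the Bayes error matrix of any estimator dominates the inverse of the sum of the prior information and the mean sample information. Hence $R^*\ge(4\pi^2)^{-1}\operatorname{tr}T(\Omega^{-1}+\bar S)^{-1}\ge f(\Omega)/(4\pi^2)$. $\square$

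### 4.2 Define the hard instances

Partition the coordinates into blocks. Give coordinate $i$ an *intensity* $s_i$ and a weight $z_i>0$, with $z_i^2\le s_i$ and $\sum_is_i\le N/2$. For a given block, let $z$ be its vector of weights, extended by zero. Put

$$\omega=\frac1{N+2l_t\max_{\text{blocks}}\|z\|^2}.$$

The source gives mass $s_i/l_s$ to the $i$-th basis vector. For each block, the target gives mass $\omega\|z\|^2$ to $z/\|z\|$. Both put their remaining mass at the origin. Thus

$$R(\hat h,\theta)=\omega\sum_{\text{blocks}}\mathbb E\big(z\cdot(\hat h-\theta)\big)^2.$$

Let $n_i$ be the number of source examples at the $i$-th basis vector, and $Y_i$ the sum of their labels. For a set $\mathcal I$ of coordinates, consider the estimator equal to $Y_i/s_i$ on $\mathcal I$ and to zero elsewhere. It is unbiased on $\mathcal I$. Adding its squared bias and its variance gives

$$R^*\le\omega\Big(\max_{\text{blocks}}\sum_{i\in\text{block}\setminus\mathcal I}z_i^2+\sum_{i\in\mathcal I}\frac{z_i^2}{s_i}\Big).\tag{4.2}$$

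Call a block *clean* if no labeled target input equals $z/\|z\|$. Each block is clean with probability at least $1-l_t\omega\|z\|^2\ge1/2$, independently of $L_s$.

Fix a scheme, with $G=I$, and put

$$G_s=\sum_\nu a_{s,\nu}a_{s,\nu}^\top,\qquad a=\sum_\nu b_{s,\nu}a_{s,\nu},\qquad G_u=\omega\sum_\nu c_\nu c_\nu^\top.$$

Then $\operatorname{rank}G_s\le p$, $\operatorname{rank}G_u\le q$, and $a$ lies in the range of $G_s$.

**Lemma 4.2.** *For a block with weights $z$ and counts $(n_i)$, define*

$$C=\sum_iz_i^2(I+n_iG_s)^{-1},\qquad\phi_i=n_i\,e^\top(I+CG_u)^{-1}(I+n_iG_s)^{-1}a.\tag{4.3}$$

*Condition on the counts and on the block being clean. Then $\mathbb E(z\cdot(\hat h-\theta))^2$*

*(a) equals $\sum_iz_i^2\phi_i^2/n_i$, with $0/0=0$, if $\theta$ vanishes on the block;*

*(b) is at least $\theta_i^2z_i^2(1-\phi_i)^2$ if $\theta_i$ is the only nonzero coordinate of $\theta$ in the block.*

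*Proof.* The objective (3.1) separates over blocks. On a clean block, the normal equation for column $H_i$ is

$$(I+n_iG_s)H_i+z_iG_uHz=Y_ia.$$

Multiply by $z_i(I+n_iG_s)^{-1}$ and sum over $i$ to obtain

$$(I+CG_u)Hz=\sum_iz_iY_i(I+n_iG_s)^{-1}a.$$

The matrix $CG_u$ has nonnegative eigenvalues, so $I+CG_u$ is invertible. Therefore $z\cdot\hat h=e^\top Hz=\sum_iz_i\phi_iY_i/n_i$.

Given the counts, the $Y_i$ are independent with means $n_i\theta_i$, and $Y_i$ has variance $n_i$ when $\theta_i=0$. This proves (a). Jensen's inequality gives (b). $\square$

### 4.3 Bound the gain from hypotheses and unlabeled copies

The first instance has one coordinate that must be retained, and many of smaller target weight that must be suppressed.

**Theorem 4.3.** *Let $\ell=\min\{k-1,q\}$, and let $V\ge1$ be an integer with $(12V)^{2\ell+3}\le N$. There are an instance and a vector $\theta$ such that $R^*\le2\omega$, while every $(k,p,q)$-scheme has $R(\hat h,\theta)\ge\omega V/8$.*

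*Proof.* Every block is a single coordinate of intensity $V$. One block has $z^2=V$, and $\theta$ is its basis vector. For each $i=0,\dots,\ell$ there are $D$ further blocks with $z^2=u_i$, where

$$u_i=\frac{i+1}{\ell+1},\qquad D=2(\ell+1)V^2(6V)^{2\ell}.$$

Since $(\ell+1)^2\le4^\ell$, the total intensity is at most $3\cdot144^\ell V^{2\ell+3}\le N/2$. Taking $\mathcal I$ to be the first block in (4.2) gives $R^*\le2\omega$.

For a block with count $n$ and $z^2=u$, formula (4.3) becomes

$$F_n(u)=n\,e^\top(I+nG_s+uG_u)^{-1}a=\sum_{j=1}^k\frac{\gamma_j}{1+\mu_ju}.$$

Here the $\gamma_j$ do not depend on $u$, and the $\mu_j\ge0$ are the eigenvalues of $(I+nG_s)^{-1/2}G_u(I+nG_s)^{-1/2}$. At most $q$ of the $\mu_j$ are nonzero. Hence $F_n=P/Q$, where $Q(u)=\prod_j(1+\mu_ju)$ and $\deg P\le\min\{k-1,q\}=\ell$.

Lagrange interpolation at $u_0,\dots,u_\ell$ gives

$$|P(V)|\le\sum_{i=0}^\ell\frac{V^\ell(\ell+1)^\ell}{i!\,(\ell-i)!}|P(u_i)|\le(6V)^\ell\max_i|P(u_i)|,$$

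because $(\ell+1)^\ell/\ell!=\prod_{j=1}^\ell(1+1/j)^j\le3^\ell$. The polynomial $Q$ is positive and nondecreasing on $[0,\infty)$, so

$$|F_n(V)|\le(6V)^\ell\max_i|F_n(u_i)|.\tag{4.4}$$

All blocks have the same count distribution. By Lemma 4.2 and linearity of expectation,

$$R(\hat h,\theta)\ge\frac\omega2\,\mathbb E_n\Big[V(1-F_n(V))^2+\frac Dn\sum_iu_iF_n(u_i)^2\Big].$$

By Markov's inequality, $n\le2V$ with probability at least $1/2$. On that event, (4.4) and the choice of $D$ make the bracket at least $V(1-F_n(V))^2+VF_n(V)^2\ge V/2$. $\square$

This bound holds for every $p$. It weakens as $k$ and $q$ grow, so it leaves open whether more elaborate use of the unlabeled data can improve on EA++. The next bound rules that out.

### 4.4 Bound the gain from labeled copies

In the second instance, each target direction mixes coordinates that the source samples at very different rates. The instance calls for $p+1$ linearly independent weightings of these coordinates, and a scheme can supply only $p$.

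**Theorem 4.4.** *Let $V\ge3$ be an integer with $(2V)^{4p+1}\le N$. There are an instance and a vector $\theta$ such that $R^*\le7(p+1)\omega$, while for all $k$ and $q$, every $(k,p,q)$-scheme has*

$$R(\hat h,\theta)\ge\frac{\omega V}{16(p+1)^2}.$$

*Proof.* Every block has coordinates $i=0,\dots,p$, with intensities $s_i=V^{2i+1}$. A block of *type* $j\in\{0,\dots,p\}$ has $z_i^2=1$ for $i<j$ and $z_i^2=V$ for $i\ge j$. For each type $j$ we include:

- $V^{2j}$ blocks on which $\theta=0$;
- for each $i\ge j$, one block on which $\theta_i=1/(p+1)$ and the other coordinates of $\theta$ vanish.

There are at most $(p+1)^2$ blocks of the second kind, so $\|\theta\|\le1$. There are at most $3V^{2p}$ blocks in all, each of total intensity at most $2V^{2p+1}$. The total intensity is thus at most $6V^{4p+1}\le N/2$.

In (4.2), let $\mathcal I$ contain the coordinates $i\ge j$ of each block of type $j$. This gives

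$$R^*/\omega\le p+\sum_{j=0}^p(V^{2j}+p+1)\cdot2V^{-2j}\le7(p+1).$$

Fix a count vector $n=(n_0,\dots,n_p)$. Let $\Phi_{ji}$ be the value of $\phi_i$ for a block of type $j$ with these counts. By (4.3), $\Phi_{ji}$ is the inner product of a vector depending only on $j$ with

$$n_i(I+n_iG_s)^{-1}a.$$

These last vectors all lie in the range of $G_s$. So the $(p+1)\times(p+1)$ matrix $\Phi$ has rank at most $p$.

Let $U_{ji}=\mathbf 1\{i\ge j\}$. The inverse of $U$ is the identity minus a shift, so $\|U^{-1}\|\le2$. A unit vector $v$ in the kernel of $\Phi$ then gives

$$\|\Phi-U\|_F\ge\|Uv\|\ge1/2.\tag{4.5}$$

The count vector has the same distribution in every block. By Lemma 4.2,

$$R(\hat h,\theta)\ge\frac\omega2\,\mathbb E_n\Big[\sum_{i\ge j}\frac{V(1-\Phi_{ji})^2}{(p+1)^2}+\sum_{i<j}\frac{V^{2j}\Phi_{ji}^2}{n_i}\Big].$$

By Chebyshev's inequality, all $n_i\le2s_i$ with probability at least $1-\sum_i1/s_i\ge1/2$. On that event $n_i\le2V^{2j-1}$ whenever $i<j$. The bracket is then at least $V(p+1)^{-2}\|\Phi-U\|_F^2$, and (4.5) completes the proof. $\square$

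In both lower bounds $\theta$ is fixed before the scheme. They therefore hold even if the coefficients are tuned with knowledge of $\theta$.

### 4.5 Bound the risk of the chain

We return to the parameters of Section 3.3, so $V\ge2$. Dividing $T$ by $r$ leaves the chain unchanged and divides its risk by $r$. We therefore assume $r=1$.

Let $A$ attain (4.1), and define

$$B=Z-A\bar S,\qquad\tilde X=\begin{pmatrix}X\\I\end{pmatrix},\qquad W=\big(AX^\top,\ A(\bar S-S)\big).$$

The inputs are independent and have norm at most 1, so $\mathbb E\|A(S-\bar S)\|_F^2\le\sum_i\mathbb E\|Ax_i\|^2=\operatorname{tr}(A\bar SA^\top)$. Hence

$$Z=B+W\tilde X,\qquad\|B\|\le1,\qquad\mathbb E\|W\|_F^2\le2.\tag{4.6}$$

We will compare the chain with a reference chain in which $B$ replaces $Z$. The first lemma controls the difference between them.

**Lemma 4.5.** *Let $J\le m$. Suppose that vectors $v_0,\dots,v_J$, with differences $\delta_j=v_{j-1}-v_j$, satisfy*

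$$v_j=K_j\delta_j+Z^\top\alpha_j/\tau+\tilde X^\top\beta_j/g_j\qquad(1\le j\le J).$$

*Then*

$$\|Z(v_0-v_J)\|^2\le J\Big(\tau\|v_0\|^2+\sum_j\big(\|\alpha_j\|^2+\tau\|\beta_j\|^2/g_j\big)\Big).$$

*Proof.* Since $g_j\ge1$, we have $\|\delta_j\|^2+2\|X\delta_j\|^2/g_j\ge\|\tilde X\delta_j\|^2/g_j$. Therefore

$$\begin{aligned}\|v_{j-1}\|^2-\|v_j\|^2&=\|\delta_j\|^2+2v_j\cdot\delta_j\\&\ge\frac{2\|Z\delta_j\|^2+2\alpha_j\cdot Z\delta_j}\tau+\frac{\|\tilde X\delta_j\|^2+2\beta_j\cdot\tilde X\delta_j}{g_j}\\&\ge\frac{\|Z\delta_j\|^2-\|\alpha_j\|^2}\tau-\frac{\|\beta_j\|^2}{g_j}.\end{aligned}$$

Sum over $j$ and apply Cauchy–Schwarz to $\sum_jZ\delta_j$. $\square$

To define the reference chain, put $M_0=(S+g_0I)^{-1}X^\top$. For $1\le j\le m'$, put

$$K_j^0=B^\top B/\tau+S/g_j,\qquad\Delta_j=(I+K_j^0)^{-1}M_{j-1},\qquad M_j=M_{j-1}-\Delta_j=K_j^0\Delta_j.$$

**Lemma 4.6.** *For $0\le j\le m'$,*

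$$\|M_j\|\le g_j^{-1/2},\qquad\|XM_j\|\le\tfrac54,\qquad\|M_j\|_F\le\sqrt N\,V^{-j-1}.$$

*In particular, $\|\tilde XM_j\|\le3/2$.*

*Proof.* We show by induction that

$$(S+g_jI)M_j=\psi_j(S)X^\top+E_j,\qquad 0\le\psi_j\le1,\qquad\|E_j\|\le\sqrt{g_j}/2.\tag{4.7}$$

This implies the first two bounds, since $\sqrt s/(s+g)\le1/(2\sqrt g)$ for $s\ge0$.

For $j=0$, take $\psi_0=1$ and $E_0=0$. For $j\ge1$,

$$(S+g_jI)M_j=SM_{j-1}+(g_j/\tau)B^\top B\Delta_j,\qquad\|\Delta_j\|\le\|M_{j-1}\|\le g_{j-1}^{-1/2}.$$

So we may take $\psi_j(s)=s\psi_{j-1}(s)/(s+g_{j-1})$, with

$$\|E_j\|\le\frac{\sqrt{g_{j-1}}}2+\frac{g_j}{\tau\sqrt{g_{j-1}}}=\sqrt{g_j}\Big(\frac1{2V}+\frac14\Big)\le\frac{\sqrt{g_j}}2.$$

This proves (4.7).

The Frobenius bound holds for $j=0$ because $\|X\|_F\le\sqrt N$. For $j\ge1$, the identity $M_j=(I+K_j^0)^{-1}K_j^0M_{j-1}$ gives

$$\|M_j\|_F\le\frac{\|M_{j-1}\|_F}\tau+\frac{\|X\|_F\|XM_{j-1}\|}{g_j}\le\sqrt N\,V^{-j-1}\Big(\frac14+\frac5{4V^j}\Big).$$

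The last factor is less than 1. $\square$

**Theorem 4.7.** *For every pair of domains and every $\|\theta\|\le1$, the chain satisfies $R(h_m,\theta)\le10\kappa^2N^{1/\kappa}\,r$.*

*Proof.* Write $y=X\theta+\xi$. Given $X$, the coordinates of $\xi$ are independent and centered, with variance at most 1. Thus $\mathbb E[\|M\xi\|^2\mid X]\le\|M\|_F^2$ for any matrix $M$ determined by $X$. The chain is linear in $y$, so its risk is the sum of a signal part and a noise part. We write $|v|_2=(\mathbb E\|v\|^2)^{1/2}$.

*Signal.* Run the chain on $X\theta$. Then $\|h_0\|\le1$ and $\theta-h_0=V(S+VI)^{-1}\theta$. Consequently $\|\theta-h_0\|\le1$ and $\|\tilde X(\theta-h_0)\|^2\le V/4+1\le V$. By (4.6),

$$|Z(\theta-h_0)|_2\le1+\sqrt{2V}.$$

Lemma 4.5 with $\alpha_j=\beta_j=0$ gives $\|Z(h_0-h_m)\|^2\le4mV$. Hence $|Z(\theta-h_m)|_2\le(3+2m)\sqrt V=\kappa\sqrt V$.

*Noise in the first $m'$ links.* Now run the chain on $\xi$, and put $v_j=h_j-M_j\xi$, so that $v_0=0$. Subtracting $M_j\xi=K_j^0\Delta_j\xi$ from (3.2) gives

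$$v_j=K_j(v_{j-1}-v_j)+(T-B^\top B)\Delta_j\xi/\tau.$$

By (4.6), $T-B^\top B=Z^\top W\tilde X+\tilde X^\top W^\top B$. So Lemma 4.5 applies with

$$\alpha_j=W\tilde X\Delta_j\xi,\qquad\beta_j=(g_j/\tau)W^\top B\Delta_j\xi.$$

Lemma 4.6 gives $\|\tilde X\Delta_j\|\le3$ and $\|\Delta_j\|^2\le1/g_{j-1}$. Therefore

$$\mathbb E\|\alpha_j\|^2\le18,\qquad\frac\tau{g_j}\mathbb E\|\beta_j\|^2\le\frac{2g_j}{\tau g_{j-1}}=\frac V2.$$

It follows that $|Zv_{m'}|_2\le m'\sqrt{18+V/2}\le4m'\sqrt V$.

*Noise in the remaining links.* Let $\Gamma=\big(T(T+\tau I)^{-1}\big)^{m-m'}$. This is a contraction that commutes with $Z$, and $h_m=\Gamma h_{m'}$. So

$$Zh_m=\Gamma Zv_{m'}+\Gamma W\tilde XM_{m'}\xi+\Gamma BM_{m'}\xi.$$

In the norm $|\cdot|_2$, the first term is at most $4m'\sqrt V$ and the second is at most $\frac32\sqrt2\le\frac32\sqrt V$. We claim that the third is at most $\frac52\sqrt V$.

If $m'=m$, the third term is at most $\sqrt N\,V^{-m-1}\le\sqrt V$, because $N\le V^{2m+3}$.

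Otherwise $m'=p-1<m$. Let $\Pi$ project onto the eigenvectors of $Z$ with eigenvalue above 2. Then $\|\Gamma(I-\Pi)\|\le(4/\tau)^{m-m'}=V^{-(m-m')}$, so

$$\|\Gamma(I-\Pi)BM_{m'}\|_F\le\sqrt N\,V^{-m-1}\le\sqrt V.$$

For the remaining part, let $\sigma=\operatorname{tr}(\Pi Z)$ and $n=\operatorname{rank}\Pi\le\sigma/2$. Both are deterministic. Evaluating (4.6) at an outcome with $\|W\|_F^2\le2$ gives

$$\sigma\le n+\|W\|_F\|\tilde X\Pi\|_F\le n+\sqrt{2(N+n)}.$$

Thus $\sigma^2/4\le2N+\sigma$, and so $\sigma\le6\sqrt N$. Using $x^2/(x^2+\tau)\le x/(2\sqrt\tau)$ and $N\le V^{4p+1}$, we obtain

$$\|\Gamma\Pi BM_{m'}\|_F^2\le\|\Gamma\Pi\|_F^2\,\|M_{m'}\|^2\le\frac\sigma{2\sqrt\tau}\,V^{-(2p-1)}\le\frac32V.$$

This proves the claim.

The noise part therefore satisfies $|Zh_m|_2\le(4m'+4)\sqrt V\le2\kappa\sqrt V$. Together with the signal part, the risk is at most $5\kappa^2V=10\kappa^2N^{1/\kappa}$. $\square$

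### 4.6 Combine the bounds

**Theorem 4.8.** *In the setting of Section 2.1, let $k,p\ge1$, $q\ge0$ and $\kappa=\min\{2k+1,4p+1,2q+3\}$. Then*

$$\frac{N^{1/\kappa}}{56\,\kappa^3}\ \le\ \rho(k,p,q)\ \le\ 400\,\kappa^2N^{1/\kappa}.$$

*Proof.* The upper bound follows from Theorem 4.7, Lemma 4.1 and the limit in Section 3.3.

For the lower bound we may assume $N^{1/\kappa}\ge12$, since $\rho\ge1$. If $\kappa=2\min\{k-1,q\}+3$, apply Theorem 4.3 with $V=\lfloor N^{1/\kappa}/12\rfloor$. This gives $\rho\ge V/16\ge N^{1/\kappa}/384$, which suffices because $\kappa\ge3$.

Otherwise $\kappa=4p+1$. Apply Theorem 4.4 with $V=\lfloor N^{1/\kappa}/2\rfloor$. This gives $\rho\ge V/(112(p+1)^3)$. The claim follows from $V\ge N^{1/\kappa}/4$ and $p+1\le\kappa/2$. $\square$

The hard instances have dimension at most $N$. If $l_t\le N^{1-1/\kappa}/\kappa$, they have $1/(3N)\le\omega\le1/N$. For fixed $\kappa$, their minimax risk is then $O(1/N)$, while every scheme has risk $\Omega(N^{-1+1/\kappa})$.

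## 5 Consequences for EA and EA++

Theorem 4.8 gives the following orders for fixed $k$, $p$ and $q$.

| Schemes | $(k,p,q)$ | Worst-case ratio to $R^*$ |
|---|---|---|
| Size of EA | $(2,1,0)$ | $N^{1/3}$ |
| No unlabeled copies | any $k,p$; $q=0$ | $N^{1/3}$ |
| Size of EA++ | $(2,1,1)$ | $N^{1/5}$ |
| Each labeled example used once | $k\ge2$, $p=1$, $q\ge1$ | $N^{1/5}$ |
| Smallest size with a better exponent | $(3,2,2)$ | $N^{1/7}$ |
| $k$ hypotheses, enough copies | $p\ge k/2$, $q\ge k-1$ | $N^{1/(2k+1)}$ |

The lower bounds apply to (2.1) under every choice of its weights. The upper bound for $\kappa=3$ is attained by EA itself, since that chain is ridge regression on the pooled sample, the limit of EA as $\lambda\to\infty$.

For $\kappa=5$ and $p=1$, the objective $\mathcal Q_0+\varepsilon\mathcal Q_1$ is (2.1) with $\lambda=0$ and every labeled example attached to $h_s$. So tuned EA++ has ratio $\Theta(N^{1/5})$ when $l_t=0$. The same holds for any $l_t\le l_s$ if the labeled target examples are passed through the source feature map.

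Tuned EA++ can therefore be polynomially better than tuned EA. Improving its exponent further requires more hypotheses, more unlabeled copies and more labeled copies, all at once. A ratio polylogarithmic in $N$ requires each of $k$, $p$ and $q$ to be $\Omega(\log N/\log\log N)$.

## 6 Conclusions

For square loss, a common linear regression function and unlimited unlabeled data, the best $(k,p,q)$-scheme loses a worst-case factor $N^{1/\min\{2k+1,\,4p+1,\,2q+3\}}$ against the minimax risk, up to factors independent of $N$. With its labeled data pooled, EA++ has the best exponent among all schemes that use each labeled example once.

Our lower bounds do not cover other losses, such as the hinge loss, or coefficients selected from the realized sample. We also leave open whether (2.1) attains $N^{1/5}$ when labeled target examples stay attached to $h_t$, and what the exact dependence on $\kappa$ is.
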